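# Instance-based noise that is optimal on every database

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance-based noise mechanism answers a query $f$ on a database $x$ with $f(x)+Z_x$. Canard and Olivier gave two conditions under which Laplace noise with a database-dependent scale is $(\epsilon,\delta)$-differentially private. We let the whole shape of the noise depend on the database. This leads to two more general conditions, which give pure $\epsilon$-differential privacy for queries with values in any $d$-dimensional normed space.

For $\epsilon\le d$, the smallest solution of our conditions is optimal up to an absolute constant. On every database and at every confidence level, its error is at most a constant times that of any $\epsilon$-private noise calibrated to the same sensitivities, even one designed for that database and that level. The comparison extends to $\delta>0$ with additive terms, and we show that without them an optimal noise need not exist. Mechanisms based on Smooth Sensitivity or on ladder functions can miss the optimum by a factor exponential in the size of the database. For real queries, we also give a fast algorithm that needs only upper bounds on local sensitivities.

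## 1 Introduction

### 1.1 Context and related work

The basic way to make a query differentially private is to add noise proportional to its global sensitivity [9]. For noise that does not depend on the data, optimal distributions are known, both for expected losses [10] and, in some settings, for stochastic dominance [3]. Such noise treats every database as the worst one.

Nissim, Raskhodnikova and Smith [14] proposed to use $Z_x=Z/\lambda_x$, where $1/\lambda_x$ follows a $\beta$-smooth upper bound on the local sensitivity. Canard and Olivier generalized the Laplace case as follows [6, Theorem 14]. Write $\Delta_{x,x'}=|f(x)-f(x')|$. If there are $\alpha_x\in[0,1]$ such that all neighbors $x\sim x'$ satisfy

$$\lambda_x\Delta_{x,x'}\le\alpha_x\epsilon\qquad\text{and}\qquad\Big|1-\frac{\lambda_x}{\lambda_{x'}}\Big|\le(1-\alpha_x)\frac{\epsilon}{\ln(1/\delta)},\tag{1}$$

then the mechanism is $(\epsilon,\delta)$-differentially private in distribution.

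Two other lines of work are close to ours. The first improves the distribution of $Z$. Bun and Steinke [5] used Student's distribution. The PolyPlace distribution of Hladík and Tětek [12] gives pure privacy for every $\beta<\epsilon$ without splitting the budget. Yamamoto and Shibuya [15] recently gave staircase-like distributions, including in dimension $d$ when $\beta d<\epsilon$. In all of these, $\beta$ and the shape of the noise are fixed before the database is seen.

The second line uses a bound on the local sensitivity at each distance from $x$. It includes the ladder functions of Zhang et al. [16], the approximate inverse sensitivity mechanisms of Asi and Duchi [2], and the approximate piecewise Laplace mechanism of Durfee [7]. Here the shape does adapt. However, these are exponential mechanisms, and they reserve half of $\epsilon$ for a normalizing constant that depends on $x$.

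To our knowledge, it was not known how small instance-based noise can be on a given database, nor whether one mechanism can reach that limit on all databases at once.

### 1.2 Details on our contributions

We answer both questions, up to an absolute constant, for pure privacy with $\epsilon\le d$.

- **Privacy conditions (Theorem 7).** We replace the number $\lambda_x$ by a sequence of radii, and (1) by two inequalities between radii. They cover the setting of (1) whenever $\delta\le1/e$, and they give $\delta=0$. The new idea is to keep the same normalizing constant on all databases, and to obtain total mass one by cutting the top of the density.
- **Optimality (Theorem 10).** This is our main result. The smallest radii give a noise $Z_x$ such that
$$\mathbb P(\|Z_x\|>300\,t)\le\mathbb P(\|Z'_x\|>t)$$
for every $x$, every $t$, and every $\epsilon$-private noise $Z'$ calibrated to the same sensitivities (Definition 3). Both sides use the same $\epsilon$, and the constant depends on neither the dimension nor the norm. We also give explicit formulas for the order of the optimal error.
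- **Approximate privacy.** Theorem 10 also compares $Z$ with $(\epsilon,\delta)$-private noise, up to additive terms that vanish with $\delta$. Proposition 12 shows that a purely multiplicative version is false for $\delta>0$.
- **An algorithm (Algorithm 1).** It has no smoothness parameter and runs on bounds for the local sensitivities.

Example 14 shows that both earlier lines of work can be exponentially far from the optimum.

### 1.3 Organization of the paper

Section 2 fixes the notation. Section 3 defines calibrated noise and our distributions. Section 4 contains the two theorems, and Section 5 the algorithm, examples and limitations. Proofs omitted from the text are in the appendix.

## 2 Differential Privacy

### 2.1 Databases and neighbors

Let $\mathcal D$ be a set of databases with a reflexive and symmetric relation $\sim$. A *walk* of length $n$ is a sequence $x_0\sim x_1\sim\dots\sim x_n$, with repetitions allowed. We assume that any two databases $x,z$ are joined by a walk, and we write $h(x,z)$ for the shortest length of one.

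Queries take values in $\mathbb R^d$ with an arbitrary norm. We scale Lebesgue measure so that the unit ball has volume 1. Throughout, $\epsilon>0$ and

$$q=e^{-\epsilon/d}.$$

### 2.2 $(\epsilon,\delta)$-differential privacy

**Definition 1** A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(\mathcal A(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in E)+\delta$ for all $x\sim x'$ and all measurable $E$. We omit $\delta$ when it is zero.

Our mechanisms have densities whose ratio is at most $e^\epsilon$ at every point. They are therefore also private *in distribution* in the sense of [6], with no exceptional set.

### 2.3 Sensitivities of a query

Fix $f:\mathcal D\to\mathbb R^d$. Put $\Delta_{x,x'}=\|f(x)-f(x')\|$, $LS(x)=\sup_{x'\sim x}\Delta_{x,x'}$ and $GS=\sup_xLS(x)$. We assume $0<GS<\infty$. The Smooth Sensitivity [14] with parameter $\epsilon/d$ is

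$$S(x)=\sup_z q^{h(x,z)}LS(z)>0.$$

The *weight* of a walk is $\sum_i\Delta_{x_i,x_{i+1}}$.

**Definition 2** For an integer $k\ge0$, let $W_k(x)$ be the supremum of the weights of the walks of length $k$ starting at $x$. Let

$$V_k(x)=\frac d\epsilon\,\sup_{h(x,w)\le k}S(w),\qquad m_k(x)=\max\Big(W_k(x),\frac{V_k(x)}8\Big).$$

All three sequences are nondecreasing in $k$. Also $W_k(x)\to\infty$, since a walk can reach a pair with $\Delta>0$ and then go back and forth.

## 3 Noise with an instance-based shape

### 3.1 Main definition

A constant mechanism is exact on one database, so optimality on every database only makes sense within a class of mechanisms. We use the class to which conditions such as (1) apply: noise whose privacy depends on $f$ only through the numbers $\Delta_{x,x'}$.

**Definition 3** A family $(Z_x)_{x\in\mathcal D}$ of random vectors is *$(\epsilon,\delta)$-calibrated* to $f$ if

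$$\mathbb P(Z_x+v\in E)\le e^\epsilon\,\mathbb P(Z_{x'}\in E)+\delta$$

for all $x\sim x'$, all $\|v\|\le\Delta_{x,x'}$ and all measurable $E$.

**Proposition 4** *The family $(Z_x)$ is $(\epsilon,\delta)$-calibrated if and only if $x\mapsto\varphi(x)+Z_x$ is $(\epsilon,\delta)$-differentially private for every query $\varphi$ with $\|\varphi(x)-\varphi(x')\|\le\Delta_{x,x'}$ for all $x\sim x'$.*

The class thus contains every additive noise whose privacy proof uses only upper bounds on sensitivities. This includes the noises of [5, 6, 12, 14, 15] and ladder mechanisms with outputs in $\mathbb R^d$. No symmetry or unbiasedness is required.

### 3.2 The noise attached to a profile

**Definition 5** A *profile* is a nondecreasing unbounded sequence $r=(r_k)_{k\ge0}$ with $r_0=0<r_1$ and $\sup_kq^kr_k<\infty$. For $t\ge0$ and $\sigma>0$, set

$$\Phi_r(t)=\max_{k\ge0}\,q^{-k}(t-r_k),\qquad M_r(\sigma)=\int_{\mathbb R^d}\max\big(\sigma,\Phi_r(\|y\|)\big)^{-d}\,\mathrm dy.$$

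Let $r^*$ be the profile $r^*_k=k$, and let $\Gamma=M_{r^*}\big(q/(1-q)\big)$.

The constant $\Gamma$ depends only on $\epsilon$ and $d$.

**Lemma 6** *We have $1\le\Gamma<\infty$. For every profile $r$, the equation $M_r(\sigma)=\Gamma$ has a unique solution $\sigma(r)>0$. Moreover $\sigma(cr)=c\,\sigma(r)$ for $c>0$, and $\sigma(r)\le\sigma(r')$ when $r\le r'$ termwise.*

The *noise of profile $r$* is the distribution with density

$$p_r(y)=\frac1\Gamma\,\max\big(\sigma(r),\Phi_r(\|y\|)\big)^{-d}.$$

This density is constant near the origin and nonincreasing in $\|y\|$.

## 4 Privacy and optimality of instance-based noise

### 4.1 Two conditions for pure privacy

**Theorem 7** *Let $(r(x))_{x\in\mathcal D}$ be profiles such that, for all $x\sim x'$ and all $k\ge0$:*

1. $r_{k+1}(x')\ge r_k(x)+\Delta_{x,x'}$;
2. $r_k(x')\le e^{\epsilon/d}\,r_k(x)$.

*Let $Z_x$ be the noise of profile $r(x)$. Then $(Z_x)$ is $\epsilon$-calibrated. In particular, $f(x)+Z_x$ is $\epsilon$-differentially private.*

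**Proof** Fix $x\sim x'$, and write $r=r(x)$, $r'=r(x')$, $\Delta=\Delta_{x,x'}$. Condition 2 and Lemma 6 give

$$\sigma(r')\le\sigma(r)/q.\tag{2}$$

Condition 1, used in both directions, gives $\min(r_k,r'_k)\ge k\Delta$ by induction. If $\Delta>0$, Lemma 6 then gives $\sigma(r)\ge\Delta\,\sigma(r^*)=\Delta q/(1-q)$. So in all cases

$$\Delta\le(1/q-1)\,\sigma(r).\tag{3}$$

Take $y\in\mathbb R^d$ and $\|v\|\le\Delta$. Put $t=\|y-v\|$, $t'=\|y\|\le t+\Delta$, and $\Psi=\max(\sigma(r),\Phi_r(t))$. By Condition 1, for every $k\ge0$,

$$q^{-(k+1)}(t'-r'_{k+1})\le q^{-(k+1)}(t-r_k)\le\Psi/q.$$

The remaining term of $\Phi_{r'}(t')$ is $t'$ itself. Since $t\le\Phi_r(t)$, inequality (3) gives $t'\le\Psi+(1/q-1)\Psi=\Psi/q$.

Together with (2), this proves $\max(\sigma(r'),\Phi_{r'}(t'))\le\Psi/q$. Hence $p_r(y-v)\le q^{-d}p_{r'}(y)=e^\epsilon p_{r'}(y)$. Integrating over $E$ finishes the proof. ■

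**Remark 8**
- Condition 1 ensures that the ball of radius $r_k(x)$ around $f(x)$ lies in the ball of radius $r_{k+1}(x')$ around $f(x')$. This nesting idea comes from [16, 2, 7].
- Condition 2 is the smoothness condition of [14], applied to each radius. As in [12], the budget is not divided between the two conditions.

### 4.2 Comparison with scale-based conditions

Let $\Lambda$ be a $\beta$-smooth upper bound, meaning that $\Lambda\ge LS$ and $\Lambda(x')\le e^\beta\Lambda(x)$ for $x\sim x'$. If $0\le\beta\le\epsilon/d$, then

$$r_k(x)=\Lambda(x)\sum_{i<k}e^{\beta i}$$

defines profiles that satisfy Condition 2. They also satisfy Condition 1, because $r_{k+1}(x')=\Lambda(x')+e^\beta r_k(x')\ge\Delta_{x,x'}+r_k(x)$.

Under (1), the function $\Lambda(x)=\epsilon/\lambda_x$ is such a bound with $\beta=\epsilon/\ln(1/\delta)$. So for $\delta\le1/e$, every solution of (1) gives a solution of our conditions. Pure privacy for smooth bounds with $\beta<\epsilon/d$ was already known [12, 15]. What Theorem 7 adds is that the profiles of different databases need not be proportional. Example 14 shows that optimality requires this freedom.

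### 4.3 The smallest profiles are optimal

**Definition 9** The *minimal profile* at $x$ is

$$r_k(x)=\sup\sum_{i=0}^{k-1}q^{\,n_i-i}\,\Delta_{x_{n_i},\,x_{n_i+1}},$$

where the supremum is over all infinite walks $x=x_0\sim x_1\sim\cdots$ and all integers $0\le n_0<\dots<n_{k-1}$.

In words, we collect $k$ steps of a walk, and each skipped step discounts the later ones by $q$. In particular $r_1(x)=S(x)$. Every solution of Conditions 1 and 2 is at least this large: apply Condition 1 at the collected steps and Condition 2 at the skipped ones.

For a random vector $Z$, its error at failure probability $e^{-\epsilon k}/2$ is

$$\rho_k(Z)=\inf\{t\ge0:\ \mathbb P(\|Z\|>t)<e^{-\epsilon k}/2\}.$$

**Theorem 10** *Let $\epsilon\le d$, and let $Z_x$ be the noise of the minimal profile at $x$. Then $(Z_x)$ is $\epsilon$-calibrated, and the following hold for every $x\in\mathcal D$.*

*(i) For every $\epsilon$-calibrated family $(Z'_x)$ and every $t\ge0$,*
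$$\mathbb P(\|Z_x\|>300\,t)\le\mathbb P(\|Z'_x\|>t).$$

*(ii) For every $\epsilon$-calibrated family $(Z'_x)$ and every $k\ge0$, with $W_k=W_k(x)$ and $V_k=V_k(x)$,*
$$\rho_k(Z'_x)\ge\max(W_k,V_k/8),\qquad\rho_k(Z_x)\le W_k+\sqrt{12V_kW_k}+12V_k.$$

*(iii) Let $\delta\ge0$, $\delta'=\delta/(e^\epsilon-1)$ and $\tau=\frac d\epsilon\,GS\,(\delta')^{1/d}$. For every $(\epsilon,\delta)$-calibrated family $(Z'_x)$ and every $t\ge0$,*
$$\mathbb P\big(\|Z_x\|>300(t+\tau)\big)\le\mathbb P(\|Z'_x\|>t)+\delta'.$$

By (i), $\mathbb E\,L(\|Z_x\|/300)\le\mathbb E\,L(\|Z'_x\|)$ for every nondecreasing loss $L\ge0$. By (ii), the optimal value of $\rho_k$ lies between $m_k(x)$ and $107\,m_k(x)$. Moreover, the ratio of $\rho_k(Z_x)$ to the optimum tends to 1 as $V_k/W_k\to0$.

**Sketch of proof 11** The complete argument is in Appendix 6.2. A calibrated noise meets two obstacles. It must hide a shift of size $W_k$ accumulated along a walk. It must also be spread out at every sensitive database, and its concentration can grow by at most a factor $e^\epsilon$ per step; this gives $V_k$. Conversely, the minimal profile satisfies $r_{k+j}\le W_k+V_kq^{-j}$ for all $j$. This makes $\Phi$ grow at least quadratically beyond $W_k+2V_k$, which gives the matching tail bound. ■

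The term $\tau$ cannot simply be removed from (iii), even if our own noise is allowed to use $\delta$.

**Proposition 12** *Let $d=1$ and $\epsilon=1/5$. For every sufficiently small $\delta>0$ and every $C\ge1$, there is a query on a finite domain for which no $(\epsilon,\delta)$-calibrated family $(Z_x)$ satisfies*
$$\mathbb P(|Z_x|>Ct)\le\mathbb P(|Z'_x|>t)+1/20$$
*for all $x$, all $t\ge0$ and all $(\epsilon,\delta)$-calibrated families $(Z'_x)$.*

## 5 Reducing error in practice

### 5.1 An algorithm for real queries

The minimal profile contains the Smooth Sensitivity, which is NP-hard to compute for some queries [13]. Theorem 7 also applies to larger profiles that are easier to obtain.

Let $d=1$. Following [16], a *ladder* is a family $A_k(x)$ with $A_0(x)\ge LS(x)$ and $A_k(x')\le A_{k+1}(x)$ for $x\sim x'$. We assume that $A_k$ equals a public constant $G\ge GS$ for all $k\ge N$.

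**Algorithm 1: Profile-Based Noise**

**Input:** database $x$, query $f$, ladder $(A_k(x))_{k\le N}$, privacy parameter $\epsilon$

**Output:** private value for $f(x)$

1. Set $q=e^{-\epsilon}$, $\Gamma=1+\epsilon/(1-q)$, and $s_k=G$ for $k\ge N$.
2. **For** $k$ from $N-1$ down to $0$, set $s_k=\max(A_k(x),\,q\,s_{k+1})$.
3. Set $r_k=\sum_{i<k}s_i$, $t_k=r_k+s_k/(1-q)$ and $t_{-1}=0$.
4. Let $\Phi(t)=q^{-k}(t-r_k)$ on $[t_{k-1},t_k]$, and let $T(t)=\int_t^\infty \mathrm du/\Phi(u)$.
5. Find $c>0$ with $c/\Phi(c)+T(c)=\Gamma$.
6. Draw $U$ uniformly in $(0,\Gamma)$. **If** $U<T(c)$, set $R=T^{-1}(U)$. **Else** draw $R$ uniformly in $[0,c]$.
7. **Return** $f(x)\pm R$, with a uniform sign.

On each interval, $T$ is an explicit logarithm, and the intervals after $t_N$ contribute a geometric series. In exact real arithmetic, the cost is $O(N)$ operations plus the solution of one monotone scalar equation.

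**Proposition 13** *For every $\epsilon>0$, Algorithm 1 is $\epsilon$-differentially private. For every $k\ge0$, with probability at least $1-e^{-\epsilon k}$ its error is at most*

$$\sum_{i<k}A_i(x)+\coth(\epsilon/2)\,\max_{j\ge0}e^{-\epsilon j}A_{k+j}(x).$$

For the exact ladder $A_k(x)=\sup_{h(x,z)\le k}LS(z)$ and $\epsilon\le1$, the second term is at most $3V_k(x)$. The first term is an upper bound on $W_k(x)$.

### 5.2 Examples, and discussion about utility

**Example 14** Let $f$ be the median of $2N+1$ bits, where neighbors differ in at most one bit. Let $1/N\le\epsilon\le1$. Let $x^\circ$ have $N+1$ ones, and let $x^*$ have only ones. Then

$$m_0(x^\circ)=\frac1{8\epsilon},\qquad m_N(x^\circ)=N,\qquad m_0(x^*)=\frac{e^{-\epsilon N}}{8\epsilon},\qquad m_N(x^*)=\frac1{8\epsilon}.$$

By Theorem 10, our median error at $x^*$ is at most $12e^{-\epsilon N}/\epsilon$.

- *Laplace noise under (1).* We have $\lambda_{x^\circ}\le\epsilon$, so the noise scale at $x^*$ is at least $e^{-\epsilon N/\ln(1/\delta)}/\epsilon$.

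- *Any fixed shape.* Suppose that $Z'_x=Z/\lambda_x$ is $\epsilon$-calibrated and that $\rho_k(Z'_x)\le D\,m_k(x)$ for all $k$ and $x$. The ratio $\rho_N(Z'_x)/\rho_0(Z'_x)$ does not depend on $x$. By Theorem 10(ii), it is at most $8\epsilon ND$ at $x^\circ$ and at least $e^{\epsilon N}/D$ at $x^*$. Hence
$$D\ge\frac{e^{\epsilon N/2}}{\sqrt{8\epsilon N}},$$
whereas our noise achieves $D=107$. This covers every choice of $\beta$ and of distribution in the pure Smooth Sensitivity framework.

- *Ladder mechanisms on $\mathbb R$.* Their density at $x^*$ is proportional to $e^{-\epsilon\ell(y)/2}$, where $0\le\ell(y)\le N+1+|y-f(x^*)|$ whatever ladder is used. The normalizing integral is at least $(4/\epsilon)e^{-\epsilon(N+1)/2}$. So the median error is at least $e^{-\epsilon(N+1)/2}/\epsilon$.

**Example 15** As in [13, 16, 6], let $f$ count the 2-triangles of a graph on $n$ vertices, where neighbors differ in at most one edge. Let $a$ be the largest number of common neighbors of two distinct vertices.

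An edge, whether present or added, is the shared edge of at most $a^2/2$ such subgraphs and a side edge of at most $2a^2$. Changing one edge changes $a$ by at most 1. Hence $A_k=\frac52\min(a+k,n)^2$ is a ladder, and it is computable in polynomial time.

For $b\ge0$, the function $j\mapsto e^{-\epsilon j}(b+j)^2$ decreases once $b+j\ge2/\epsilon$. So on every graph, with probability at least $1-e^{-\epsilon k}$, the error of Algorithm 1 is at most

$$\tfrac52\,\big(k+\coth(\epsilon/2)\big)\max(a+k,\,2/\epsilon)^2.$$

### 5.3 A few remarks about the scope of the results

Optimality is relative to Definition 3. Mechanisms that use the actual values of $f$ on nearby databases, such as the exact inverse sensitivity mechanism [1], fall outside this class and can do better on particular queries.

We have not optimized the constant 300, and a tuned mechanism can beat ours by a constant factor. For a constant ladder and $\epsilon\to0$, the mean error of Algorithm 1 is equivalent to $1.25\,G/\epsilon$. It is $G/\epsilon$ for Laplace noise and $2G/\epsilon$ for the ladder mechanism.

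Finally, part (iii) of Theorem 10 is useful only when $(\delta')^{1/d}$ is small. It does not cover the high-dimensional regime where Gaussian noise beats all purely private noise.

## 6 Appendix

### 6.1 Proofs for Section 3

**Proof of Proposition 4** If $(Z_x)$ is calibrated, apply Definition 3 with $v=\varphi(x)-\varphi(x')$ and the set $E-\varphi(x')$.

Conversely, fix $x\sim x'$ and $\|v\|\le\Delta=\Delta_{x,x'}$. If $\Delta=0$, use $\varphi=0$. Otherwise, take a linear form $u$ of norm 1 with $u(f(x)-f(x'))=\Delta$, and set $\varphi(z)=u(f(z)-f(x'))\,v/\Delta$. This query satisfies the required bounds, with $\varphi(x)=v$ and $\varphi(x')=0$. ■

The next estimate is used both for integrability and for accuracy. Put $\kappa=(1+q)^2/q$.

**Lemma 16** *Let $r$ be a profile, and let $k\ge0$, $W\ge0$, $V>0$. Suppose that $r_{k+j}\le W+Vq^{-j}$ for all $j\ge0$. Then*

$$\Phi_r(W+u)\ge\frac{q^{-k}u^2}{\kappa V}\qquad\text{for all }u\ge2V.$$

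**Proof** Let $w_j=Vq^{-j}/u$, so that $w_0\le1/2\le1/(1+q)$. Take the largest $j$ with $w_j\le1/(1+q)$. Then $w_j>q/(1+q)$, and so $w_j(1-w_j)\ge1/\kappa$. It remains to note that

$$\Phi_r(W+u)\ge q^{-k-j}(u-Vq^{-j})=q^{-k}\,\frac{u^2}V\,w_j(1-w_j).\qquad■$$

**Proof of Lemma 6** By Lemma 16 with $k=W=0$, the function $\Phi_r$ grows at least quadratically. So $M_r$ is finite. By dominated convergence, it is continuous and tends to 0 at infinity.

On $[0,r_1]$ we have $\Phi_r(t)=t$. Hence $M_r$ is strictly decreasing. It tends to infinity as $\sigma\to0$, because $\|y\|^{-d}$ is not integrable at the origin. Thus $\Gamma$ is finite, and $\sigma(r)$ exists and is unique.

The identity $\Phi_{cr}(ct)=c\,\Phi_r(t)$ gives $M_{cr}(c\sigma)=M_r(\sigma)$, which proves homogeneity. If $r\le r'$, then $\Phi_r\ge\Phi_{r'}$ and $M_r\le M_{r'}$, which proves monotonicity.

Finally, let $t\le\sigma^*=q/(1-q)$. Since $1-q^k\le k(1-q)$, we have $q^{-k}(t-k)\le t$ for all $k$. So the integrand defining $\Gamma$ equals $(\sigma^*)^{-d}$ on the ball of radius $\sigma^*$, and $\Gamma\ge1$. ■

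### 6.2 Proofs for optimality

In this subsection $\epsilon\le d$, so that $\kappa=2+2\cosh(\epsilon/d)<6$.

**Lemma 17** *The sequences of Definition 9 are profiles and satisfy Conditions 1 and 2. For all $x$, $k\ge0$ and $b\ge2$, with $W=W_k(x)$ and $V=V_k(x)$, their noise satisfies*

$$\mathbb P\big(\|Z_x\|>W+\sqrt{bVW}+bV\big)<e^{-\epsilon k}(6/b)^d.\tag{4}$$

**Proof** Take a walk from $x$ with $k$ collected steps, and put the step $x'\sim x$ in front of it. Collecting the new step leaves the other discounts unchanged, so $r_{k+1}(x')\ge\Delta_{x,x'}+r_k(x)$. Skipping it gives $r_k(x')\ge q\,r_k(x)$. As $\sim$ is symmetric, these are Conditions 1 and 2.

Next we show that

$$r_{k+j}(x)\le W+Vq^{-j}\qquad(j\ge0).\tag{5}$$

Consider one of the sums defining $r_{k+j}(x)$. Since $n_i\ge i$, the terms with $n_i<k$ add up to at most $W$. If $n_i\ge k$, then

$$\Delta_{x_{n_i},x_{n_i+1}}\le LS(x_{n_i})\le q^{k-n_i}S(x_k)\le q^{k-n_i}\,\epsilon V/d,$$

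so the $i$-th term is at most $q^{k-i}\epsilon V/d$. Summing over $i<k+j$ gives at most $q^{-j}\frac{q}{1-q}\frac{\epsilon V}d$. This is at most $Vq^{-j}$, because $q/(1-q)=1/(e^{\epsilon/d}-1)\le d/\epsilon$. This proves (5).

The sequence $r(x)$ is nondecreasing, by Condition 1 with $x'=x$. It satisfies $r_1(x)=S(x)>0$ and $r_k(x)\ge W_k(x)\to\infty$. Inequality (5) with $k=0$ gives the growth bound. So $r(x)$ is a profile.

Let $u=\sqrt{bVW}+bV$. Then $u\ge2V$ and $u^2\ge bV(W+u)$. For $s\ge u$ we have $W+s\le s(W+u)/u$. Using $\Gamma\ge1$, (5) and Lemma 16,

$$\begin{aligned}
\mathbb P(\|Z_x\|>W+u)&\le\int_u^\infty\Big(\frac{\kappa Vq^k}{s^2}\Big)^d\,d\,(W+s)^{d-1}\,\mathrm ds\\
&\le e^{-\epsilon k}\Big(\frac{\kappa V}u\Big)^d\Big(\frac{W+u}u\Big)^{d-1}\\
&\le e^{-\epsilon k}\Big(\frac{\kappa V(W+u)}{u^2}\Big)^d\le e^{-\epsilon k}(\kappa/b)^d.\qquad■
\end{aligned}$$

The lower bounds combine group privacy with a volume argument in the style of Hardt and Talwar [11].

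**Lemma 18** *Let $(Z'_x)$ be $(\epsilon,\delta)$-calibrated, let $t\ge0$, and let $\delta',\tau$ be as in Theorem 10.*

*(a) If $z\sim z'$ and $\Delta=\Delta_{z,z'}>0$, then $\mathbb P(\|Z'_z\|\le t)+\delta'\le\big(\frac{4\epsilon t}{d\Delta}\big)^d+e^d\delta'$.*

*(b) For every $w\in\mathcal D$, $\ \mathbb P(\|Z'_w\|\le t)\le\big(4(t+\tau)/V_0(w)\big)^d$.*

*(c) If $t+\tau<m_k(x)$, then $\mathbb P(\|Z'_x\|>t)+\delta'\ge e^{-\epsilon k}/2$.*

**Proof** An inequality $p\le e^\epsilon p'+\delta$ can be rewritten as $p+\delta'\le e^\epsilon(p'+\delta')$. Consider a walk $x_0,\dots,x_n$ and a vector $v$ whose norm is at most the weight of the walk. Split $v$ among the steps in proportion to their weights, and apply Definition 3 at each step. This gives

$$\mathbb P(Z'_{x_0}+v\in E)+\delta'\le e^{\epsilon n}\big(\mathbb P(Z'_{x_n}\in E)+\delta'\big).\tag{6}$$

(a) Let $n=\lfloor d/\epsilon\rfloor$, so that $\theta=\epsilon n/d\in(1/2,1]$. Starting from $z$, alternate between $z$ and $z'$ for $n$ steps, ending at $z''$. For $\|v\|\le n\Delta$, apply (6) to the ball of radius $t$ around $v$:

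$$\mathbb P(\|Z'_z\|\le t)+\delta'\le e^{\theta d}\big(\mathbb P(\|Z'_{z''}-v\|\le t)+\delta'\big).$$

Average over $v$ uniform in the ball of radius $n\Delta$. By Fubini's theorem, the probability on the right has average at most $(t/(n\Delta))^d$. The claim follows from $e^\theta/\theta\le2\sqrt e<4$.

(b) Since $\Delta\le GS$, we have $e^d\delta'\le(4\epsilon\tau/(d\Delta))^d$. So the right side of (a) is at most $(4\epsilon(t+\tau)/(d\Delta))^d$. Apply (6) with $v=0$ along a shortest walk from $w$ to $z$:

$$\mathbb P(\|Z'_w\|\le t)\le\Big(\frac{4\epsilon(t+\tau)}{d\,q^{h(w,z)}\Delta_{z,z'}}\Big)^d.$$

Take the infimum over all pairs $z\sim z'$ with $\Delta_{z,z'}>0$.

(c) Suppose first that $t<W_k(x)$. Take a walk of length $k$ from $x$ to some $w$ with weight $\ell>t$, and a vector $v$ of norm $\ell$. For every $y$, one of $y+v$ and $y-v$ has norm at least $\ell$. So, after changing the sign of $v$ if needed, $\mathbb P(\|Z'_w+v\|>t)\ge1/2$. Inequality (6) for the reversed walk gives the claim.

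Otherwise $t+\tau<V_k(x)/8$. Then some $w$ with $h(x,w)\le k$ has $t+\tau<V_0(w)/8$. By (b), $\mathbb P(\|Z'_w\|>t)\ge1/2$. Apply (6) from $w$ to $x$ with $v=0$. ■

**Proof of Theorem 10** The family is $\epsilon$-calibrated by Lemma 17 and Theorem 7. Part (ii) follows from Lemma 18(c) with $\delta=0$, and from (4) with $b=12$. Part (i) is the case $\delta=0$ of (iii). To prove (iii), put $s=t+\tau$.

- *Case 1: $s\ge m_0(x)$.* Let $k$ be the largest integer with $m_k(x)\le s$. Then $W_k(x)\le s$ and $V_k(x)\le8s$. For $b=33$, the radius in (4) is at most $(1+\sqrt{264}+264)s<300s$. Since $6/33<1/(2e)$ and $\epsilon\le d$,
$$\mathbb P(\|Z_x\|>300s)\le e^{-\epsilon k}(2e)^{-d}\le e^{-\epsilon(k+1)}/2.$$
As $s<m_{k+1}(x)$, Lemma 18(c) bounds the right side by $\mathbb P(\|Z'_x\|>t)+\delta'$.

- *Case 2: $s<m_0(x)=V_0(x)/8$.* Write $V=V_0(x)$. By (4) with $k=0$ and $b=12$, we have $\mathbb P(\|Z_x\|\le12V)\ge1/2$. The density is nonincreasing in the norm, and $96s<12V$. Therefore
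$$\mathbb P(\|Z_x\|\le96s)\ge\frac12\Big(\frac{96s}{12V}\Big)^d\ge\Big(\frac{4s}V\Big)^d\ge\mathbb P(\|Z'_x\|\le t),$$
where the last step is Lemma 18(b). Taking complements gives (iii). ■

For Proposition 12 we use the interior point lower bound of Bun, Nissim, Stemmer and Vadhan [4]. *Fix $\epsilon\in(0,1/4)$ and let $\delta\le1/(50n^2)$. Suppose that an $(\epsilon,\delta)$-differentially private algorithm on $\{1,\dots,J\}^n$ returns, on every input $x$, a point of $[\min_ix_i,\max_ix_i]$ with probability at least $3/4$. Then $n=\Omega(\log^*J)$.*

**Proof of Proposition 12** Let $L=10\ln(1/\delta)$, $N=\lceil L+30\rceil$ and $n=2N+1$. Take $\delta$ small enough that $\delta\le1/(50n^2)$ and $e\delta'\le1/40$. Let $H=(40C)^2$.

The databases are the pairs $z=(x,b)\in\{1,\dots,J\}^n\times\{0,1\}$, and neighbors differ in at most one of the $n+1$ entries. The query is $f(x,b)=b\,H^{\operatorname{med}(x)}$. Suppose that a family $(Z_z)$ as in the statement exists. Fix $z=(x,0)$, and let $j=\max_ix_i$.

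*The noise is not too small.* Changing $b$ changes $f$ by $H^{\operatorname{med}(x)}$. By Lemma 18(a),

$$\mathbb P\big(|Z_z|\le H^{\operatorname{med}(x)-1/2}\big)\le H^{-1/2}+e\delta'\le1/20.$$

*The noise is not too large.* We build a competitor by the propose-test-release method [8]. Let $D(w)$ be the distance from $w$ to the set $\{LS>H^j\}$, or $\infty$ if this set is empty. Draw a Laplace variable $Y$ of scale 10. If $D(w)+Y>L$, let $Z'_w$ be Laplace of scale $10H^j$. Otherwise, let it be Laplace of scale $10\,GS$.

This family is $(\epsilon,\delta)$-calibrated. On a pair with $\Delta\le H^j$, the test and the noise each cost $\epsilon/2$. On any other pair, $D=0$ at both ends, so the test has the same law at both. It passes with probability $\delta/2$, and when it fails the noise costs $\epsilon/2$.

Every database within distance $N$ of $z$ has median at most $j$, so $D(z)\ge N$. Hence $\mathbb P(|Z'_z|>30H^j)\le e^{-3}/2+e^{-3}<1/10$. By assumption, $\mathbb P(|Z_z|>30CH^j)\le3/20$.

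Since $30C<H^{1/2}$, with probability at least $4/5$ the integer nearest to $\log_H|Z_{(x,0)}|$ lies in $[\operatorname{med}(x),\max_ix_i]$. The map $x\mapsto Z_{(x,0)}$ is $(\epsilon,\delta)$-differentially private, and $n$ does not depend on $J$. This contradicts [4] for large $J$. ■

### 6.3 Proof relative to Algorithm 1

**Proof of Proposition 13** Step 2 computes $s_k(x)=\max_{j\ge0}q^jA_{k+j}(x)\in(0,G]$, so $r(x)$ is a profile. For $x\sim x'$, the ladder property gives

$$s_0(x)\ge LS(x),\qquad s_k(x')\le s_{k+1}(x)\le s_k(x)/q.$$

Summing these inequalities gives Conditions 1 and 2. Taking $x'=x$ shows that $s_k$ is nondecreasing, so $t_k$ is increasing.

The term of index $k+1$ in $\Phi_r(t)$ is at least the term of index $k$ exactly when $t\ge t_k$. So the function $\Phi$ of Step 4 is $\Phi_r$. For $k\ge1$,

$$\int_{t_{k-1}}^{t_k}\frac{\mathrm dt}{\Phi(t)}=q^k\ln\frac{s_k}{q\,s_{k-1}}\le2\epsilon q^k.\tag{7}$$

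For the profile $r^*$, all $s_k$ equal 1. The intervals $[0,q/(1-q)]$ and $[q/(1-q),t_0]$ then contribute $1$ and $\epsilon$ to $\Gamma$. With (7), this gives $\Gamma=1+\epsilon/(1-q)$, as in Step 1.

Since $M_r(\Phi(c))=c/\Phi(c)+T(c)$, Step 5 finds $\Phi(c)=\sigma(r)$. Steps 6 and 7 then sample the noise of profile $r(x)$, and privacy follows from Theorem 7.

By (7) and $\epsilon q\le\min(\epsilon,1-q)$,

$$\mathbb P(R>t_k)\le\frac{T(t_k)}\Gamma\le q^k\,\frac{2\epsilon q}{1-q+\epsilon}\le e^{-\epsilon k}.$$

It remains to bound $t_k$. Since $0\le A_i\le s_{i+1}$, we have $s_i=\max(A_i,qs_{i+1})\le(1-q)A_i+qs_{i+1}$. Summing over $i<k$ gives $r_k\le(1-q)\sum_{i<k}A_i+q(r_k+s_k)$. Therefore

$$t_k=r_k+\frac{s_k}{1-q}\le\sum_{i<k}A_i+\frac{1+q}{1-q}\,s_k=\sum_{i<k}A_i+\coth(\epsilon/2)\,s_k.\qquad■$$
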